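# Convergence to Full Decentralization without Sybil Costs under Revocable Delegation

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof-of-stake blockchains usually pay nodes in proportion to stake, so the gap between rich and poor participants has no tendency to close. Kwon, Liu, Kim, Song and Kim concluded that this cannot be repaired without a *Sybil cost*, and asked whether such a cost can exist without a trusted third party (TTP). Their argument assumes that any coalition able to raise its total reward will form and hold together.

We show that the conclusion is reversed if a member can leave a pool while the rest of the pool carries on. We consider reward rules that depend only on the stake shares of nodes and pay a positive, bounded reward per unit of stake. We determine all such rules under which splitting a node is never profitable and no pool can pay every member more than she would earn by leaving. They are Banzhaf values indexed by a convex function. If $n$ players each run one node, which maximizes their current expected reward, and reinvest at a common rate, then *every* non-proportional rule in this family drives all shares to $1/n$ with probability 1. One such rule samples three coins per block and withholds at most an arbitrarily small fraction $\eta$ of the expected reward. For this rule we also allow arbitrary Sybil nodes and overlapping pro-rata pools. As long as no player gains in the current block by withdrawing into nodes of her own, the ratio between the largest and smallest holdings is asymptotically at most 18. Convergence is slow: the best local rate in the family, withholding at most $\eta$, is $(\sqrt{8/\pi}+o(1))\,\eta\,n^{-3/2}$. Coalitions of three or more that can bind their members are not deterred.

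## 1 Introduction

A permissionless blockchain replaces a central authority with participants who hold a scarce resource. The benefit of this design depends on how widely the resource is spread. In practice it starts out concentrated, and proportional rewards preserve each participant's share in expectation [4, 5].

Kwon et al. [1] asked whether a better incentive system could lead a blockchain from an arbitrary initial state to *full decentralization*, in which many participants have equal power. They gave a positive answer for systems with a Sybil cost, meaning a surcharge on nodes that have a common owner. Without that cost, they showed that a rule discouraging both splitting and merging must be proportional. Similar characterizations appear in [2, 3]. They concluded that good decentralization conflicts with the absence of a TTP, and left the resolution as an open problem. Recent work still cites it as the central obstacle [7].

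**Revocable delegation.** The merging condition of [1] compares a pool with the situation in which the entire pool dissolves. A delegator who is free to withdraw makes a different comparison, because the others remain pooled when she leaves. We use this second comparison (Section 4). The two agree for pools of two members.

**Characterization.** We find all rules with positive, bounded yield that satisfy the resulting conditions (Theorem 4.2). Besides the proportional rules there is an infinite-dimensional family. No condition mentions fairness, yet every rule in the family gives smaller nodes at least the yield of larger ones. In every pool that gains from merging, some member strictly prefers to leave (Theorem 4.3).

**Possibility.** When each player runs one node and all reinvest at the same rate, every non-proportional rule in the family converges to full decentralization with probability 1 (Theorem 5.1). The proportional rules are therefore the only members that fail. No rule in the family uses identities, the number of players, or the initial distribution.

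**Other rational behavior.** Players are indifferent to two-way splits and mergers, and Theorem 5.1 breaks these ties in favor of one node, as [1] does. For an explicit rule we prove three results that do not rely on this convention (Section 5.2):

- With pro-rata pools, every sequence of arrangements that is stable against withdrawals equalizes holdings up to a factor independent of $n$.
- With arbitrary side payments, a time-averaged bound of the same kind holds.
- For far-sighted players who do not pool, exact equality is the limit of a subgame-perfect equilibrium, provided that rewards are deterministic and the total stake is large relative to the block reward.

**Price.** Within the family, some reward must be withheld, and some binding coalition of three must gain (Corollary 4.4). We also determine the optimal local speed of convergence asymptotically (Section 6).

## 2 Importance of Sybil Costs

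To narrow the wealth gap, a system must pay the poor more per unit of stake than the rich. A concave weight, such as the square root of stake, does this for nodes. However, a rich player can then divide her stake among many nodes and recover a linear weight [6].

A Sybil cost would stop her, but a protocol that sees only keys cannot tell which nodes share an owner. Another response, noted in [1, §5.2] and developed in [8], is to shrink the total reward as nodes multiply. This deters splitting, but it rewards merging. The question is whether the reward for merging can be structured so that a single owner takes it while independent players do not.

## 3 System Model

We use a proof-of-stake version of the model in [1]. Table 1 lists the notation.

**Consensus protocol.** There are $n\ge2$ players, and time is counted in blocks. At time $t$, player $p$ owns stake $w_p^t>0$. The total stake is $A^t$, and her share is $x_p^t=w_p^t/A^t$. Before each block, players place their stake in finitely many nodes. The protocol sees the node shares $z_k$ and nothing about ownership. There are no Sybil costs or operating costs.

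**Incentive system.** The block reward is normalized to 1. A *rule* assigns an expected reward $U(a;\mathbf z)$ to a node of share $a>0$. Here $\mathbf z$ is the unordered, possibly empty list of the other nodes' shares, which sum to $1-a$. The *payout* $P$ is the sum of the expected rewards and must be at most 1. The *yield* of a node or player is its expected reward divided by its share.

Rewards may be paid deterministically, or by a lottery in which at most one node receives the whole block reward. Our results hold for both unless stated otherwise.

**Players.** A player who receives $R_p^t$ reinvests at a common rate $r>0$, so $w_p^{t+1}=w_p^t+rR_p^t$. Stakes change in no other way. As in [1], players maximize their expected reward in the current block. Section 5.2 considers other objectives.

**Table 1: List of parameters.**

| Notation | Definition |
|---|---|
| $w_p,\ x_p,\ \rho_p$ | Stake, share and yield of player $p$ |
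| $z_k$ | Share of node $k$ |
| $H,\ T$ | $\sum_k z_k^2$ and $\sum_k z_k^3$ |
| $U,\ P$ | Expected reward of a node, and total payout |
| $\lambda_t$ | $r/A^t$, the relative size of one reinvested block reward |
| $\eta$ | Bound on the expected reward withheld |

## 4 Conditions for Full Decentralization

### 4.1 Full Decentralization

**Definition 4.1** ([1]). The *effective power* of a player is the total stake of the nodes she runs. A system is $(m,\varepsilon,\delta)$*-decentralized* if at least $m$ players run nodes and the largest effective power among them is at most $1+\varepsilon$ times the $\delta$-th percentile.

We say that a system *converges to full decentralization* if, for every $\varepsilon>0$, it is $(n,\varepsilon,0)$-decentralized from some time onward.

### 4.2 Conditions on the Incentive System

**Condition 1 (Giving Rewards, GR).** There is a constant $M$ such that $0<U(a;\mathbf z)\le Ma$ for all $a$ and $\mathbf z$.

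Now consider $j\ge2$ positive shares $y_1,\dots,y_j$ with sum $X$, and let $\mathbf z$ list the remaining nodes. Define

$$
\mathrm{Merged}=U(X;\mathbf z),\qquad
\mathrm{Separate}=\sum_i U(y_i;\mathbf y_{-i},\mathbf z),\qquad
\mathrm{Exit}=\sum_i U(y_i;X-y_i,\mathbf z).
$$

The $i$-th term of Exit is what member $i$ earns if she alone leaves the pool.

**Condition 2 (No Sybil nodes, NS).** Always $\mathrm{Separate}\le\mathrm{Merged}$.

**Condition 3 (Free Exit, FE).** Always $\mathrm{Merged}\le\mathrm{Exit}$.

FE says that no division of a pool's reward gives every member more than she would get by leaving. It is modeled on the internal stability test for cartels [13]. The non-delegation condition (ND) of [1] instead requires $\mathrm{Merged}\le\mathrm{Separate}$.

### 4.3 The Odd-One-Out Rule

Fix $\eta\in(0,1]$. With probability $1-\eta$, hold the usual proportional lottery. With probability $\eta$, do the following.

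> Draw three staked coins independently and uniformly. If exactly one node holds an odd number of them, that node receives the block reward. Otherwise the reward is withheld.

In this draw, node $k$ wins with probability $z_k^3+3z_k\sum_{l\ne k}z_l^2$. Therefore

$$
U_k=z_k\bigl(1-\eta+\eta(3H-2z_k^2)\bigr),\qquad P=1-\eta+\eta(3H-2T)\ge1-\eta. \tag{1}
$$

Smaller nodes have strictly higher yields. Put $e_3=\sum_{i<i'<i''}y_iy_{i'}y_{i''}$. Substituting (1) and using Newton's identity $6e_3=X^3-3X\sum y_i^2+2\sum y_i^3$ gives

$$
\mathrm{Merged}-\mathrm{Separate}=6\eta e_3,\qquad \mathrm{Exit}-\mathrm{Merged}=12\eta e_3. \tag{2}
$$

Thus NS and FE hold, with equality for $j=2$ and strictly for $j\ge3$.

For example, take $\eta=1$ and three equal players. Each earns $7/27$ when all are separate and $9/27$ in a common pool. A member who leaves the pool earns $13/27$.

### 4.4 All Rules Satisfying the Conditions

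Let $\tau_1,\tau_2,\dots$ be independent uniform signs, and let $V$ be independent of them and uniform on $[-1,1]$. Write $S_{\mathbf z}=\sum_k\tau_kz_k$.

**Theorem 4.2.** *The following are equivalent for a rule $U$.*

*(a) $U$ satisfies GR, NS and FE.*

*(b) $U$ satisfies GR and NS, and no two nodes gain by merging.*

*(c) There is a continuous, even, convex $D:[-1,1]\to[0,\infty)$ with $0<\int_0^1D\le1$ such that*

$$
U(a;\mathbf z)=a\,\mathbb E\,D(aV+S_{\mathbf z}). \tag{3}
$$

*Moreover, every such $D$ defines a rule.*

The proof is in Appendix A. A constant $D$ gives a proportional rule, and we call the other rules *progressive*. The odd-one-out rule has $D(s)=1-\eta+3\eta s^2$.

**Theorem 4.3.** *Let $U$ be given by (3).*

*(i) The payout has infimum $D(0)$ and maximum $\int_0^1D$. A node's reward is nondecreasing in its own stake.*

*(ii) If $\mathrm{Merged}>\mathrm{Separate}$, then $\mathrm{Exit}>\mathrm{Merged}$.*

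*(iii) If two nodes have shares $a>b$, the smaller has at least the yield of the larger. The inequality is strict if $U$ is progressive and $a+b$ exceeds the share of every other node.*

**Corollary 4.4.** *Under every progressive rule, the payout is sometimes less than 1, and some three nodes gain by merging.*

Both are proved in Appendix B.

## 5 Possibility of Full Decentralization in Permissionless Blockchains

### 5.1 Almost Sure Full Decentralization

Under a rule of Theorem 4.2, a player gains nothing by splitting or withholding stake. Two players gain nothing by merging. A larger pool that does gain cannot keep all its members, however it shares its reward. We therefore first consider *solo play*, in which each player places all her stake in one node of her own.

**Theorem 5.1.** *Under solo play and any progressive rule, from any initial stakes, $x_p^t\to1/n$ for every $p$ with probability 1. Hence the system converges to full decentralization with probability 1. Under a proportional rule, this has probability at most $n\min_px_p^0$.*

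The proof is in Appendix C.

### 5.2 Other Rational Behavior

Players may break ties differently, or spread their stake over several shared nodes. For the rest of this subsection we use the odd-one-out rule.

An *arrangement* specifies the share $y_{pk}\ge0$ that player $p$ places in node $k$, with $\sum_ky_{pk}=x_p$. The arrangement at time $t$ may depend on the entire past, but it is fixed before that block's lottery.

We also allow players to dislike issuance. If staked coins form a fraction $\theta'$ of the supply, minting $P$ dilutes player $p$ by about $\theta'x_pP$. Fix $\theta\in[0,1)$, and let her utility be her expected reward minus $\theta'x_pP$. The weight $\theta'\in[0,\theta]$ may depend on the player and the time. An arrangement is *stable* if no player can raise her utility by moving some or all of her stake into new nodes of her own.

**Theorem 5.2.** *Suppose that each node shares its reward pro rata. Stable arrangements exist in every state. If the arrangement is stable at every time, then:*

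*(i) There are always at least $n/3$ nodes, and $z_k\le3x_p$ whenever $y_{pk}>0$.*

*(ii) With probability 1,*

$$
\limsup_{t\to\infty}\frac{\max_px_p^t}{\min_px_p^t}\le\frac{18}{(1-\theta)^2}.
$$

Next we allow fees, bribes and other side payments.

**Theorem 5.3.** *Suppose that each block's rewards are divided among the players in arbitrary nonnegative amounts. Assume only that each player's expected income is at least what she would earn by moving all her stake into one new node. Then, with probability 1,*

$$
\limsup_{t\to\infty}\frac{\sum_{s<t}\lambda_s\sum_p(x_p^s)^3}{\sum_{s<t}\lambda_s}\le\frac{288}{n^2}.
$$

Equal holdings give $\sum_px_p^3=1/n^2$. By Hölder's inequality, in a state with $\sum_px_p^3\le288/n^2$ it takes at least $n/48$ players to hold half the stake. Theorems 5.2 and 5.3 are proved in Appendix D.

Finally, a rich player may foresee the loss of her share. Consider the dynamic game with deterministic payments and no pools. In each block, every player chooses a split of her stake, and player $p$ maximizes $\sum_t\beta^tR_p^t$.

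**Theorem 5.4.** *For all $\beta,\eta\in(0,1)$ there is $\lambda^*>0$, independent of $n$ and of the shares, with the following property. If $r/A^0\le\lambda^*$, then the profile in which everyone always runs two equal nodes is a subgame-perfect equilibrium. Along its path, $x_p^t\to1/n$ for every $p$.*

The proof is in Appendix E.

### 5.3 Intuition and Implication

Equation (1) combines a charge $2\eta z_k^2$ on a node's own size with a bonus $3\eta H$ that every unit of stake receives. Consolidation is thus a public good. The node that consolidates bears the charge, and everyone shares the bonus.

A rich player collects the bonus on all her stake, which makes consolidation worthwhile for her. A pool would also benefit as a whole, but each member can collect the bonus from outside. Independent players free-ride on one another, whereas the nodes of a single owner cannot. This is Olson's observation that large members of a group bear a disproportionate part of the cost of its public goods [15]. Here it does the work of a Sybil cost, although the rule never learns who owns a node.

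### 5.4 Question and Answer

**[Q1] "Does this contradict the known impossibility results?"** No. NS and ND still force proportional rewards, and our rules have zero Sybil cost in the sense of [1]. Our results show that the impossibility depends on coalitions of at least three players being able to hold their members.

**[Q2] "Why does a rich player not imitate many poor players?"** She would then earn the same yield as they do, but she would lower that yield by doing so. By NS, the result is no better than running one node.

**[Q3] "What about an attacker who wants control rather than rewards?"** She can split finely and gain share at the expense of larger nodes. Under the odd-one-out rule this costs her at most $\eta x_p^3$ per block. Any rule that favors small nodes and cannot see owners also favors her nodes. Our guarantees concern profit-seeking players, and the bound in Theorem 5.2 diverges as $\theta\to1$.

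## 6 Speed Analysis

Consider solo play with lottery payments. Then

$$
\mathbb E[x_p^{t+1}-x_p^t\mid\text{past}]=\frac{r}{A^t+r}\,(U_p-Px_p). \tag{4}
$$

Define the *local rate* $\gamma_n$ as the limit of $P-(U_p-U_q)/(x_p-x_q)$ as all shares tend to $1/n$. Near equality, one block reduces the expected gap $x_p-x_q$ by a fraction of about $\gamma_n\,r/(A^t+r)$.

**Theorem 6.1.** *Fix $\eta\in(0,1]$. Among the rules of Theorem 4.2 whose payout is always at least $1-\eta$,*

$$
\sup\gamma_n=\bigl(\sqrt{8/\pi}+o(1)\bigr)\,\eta\,n^{-3/2}\qquad(n\to\infty).
$$

*The single rule $D(s)=1-\eta+2\eta|s|$ attains this asymptotically for even $n$, and half of it for odd $n$. The odd-one-out rule has $\gamma_n=4\eta/n^2$.*

The proof is in Appendix F. For large $n$, the last stage of equalization is very slow under all of these rules.

## 7 Discussion

**Binding agreements.** Our stability notions treat the other players' choices as fixed when one player withdraws. Enforceable contracts, or threats in a repeated game, could hold a pool together. A protocol can make native delegation revocable, but it cannot forbid such agreements. Theorem 5.4 constructs one equilibrium and makes no claim about the others.

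**Operating costs.** We have not modeled a fixed cost per node. Unless it is reimbursed, such a cost would favor pooling, especially among small players.

**Owners and operators.** Theorems 5.2 and 5.3 concern ownership and node sizes. A company that hosts many clients on separate nodes looks exactly like many solo players. Our rules neither reward nor penalize this.

## 8 Related Work

**Impossibility.** Kwon et al. [1], Chen, Papadimitriou and Roughgarden [2], and Leshno and Strack [3] derive proportional rewards from resistance to splitting and merging. The closest statement to Theorem 4.2 is Theorem 2 of [2]. It also permits withholding, but it allows coalitions of every size and obtains only scaled proportional rules. Bennett et al. [6] prove a related negative result for concave voting weights. The martingale behavior of shares under proportional rewards is studied in [4, 5].

**Solutions.** Brünjes et al. [16] design rewards whose equilibria have a chosen number of equal pools, and SPARC [17] gives higher yields to smaller operators. Other approaches act through participation decisions [18, 19], or redefine decentralization in terms of collaboration [7].

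The closest construction is due to Mazorra and Della Penna [8], who pay each of $N$ identities $2^{1-N}$. That rule is Sybil-proof and neutral to pairwise mergers, but its payout is exponentially small. It is the limit of (3) for $D(s)=\nu\cosh(\nu s)/\sinh\nu$ as $\nu\to\infty$. To our knowledge, no earlier rule combined these two incentive properties with equalization of stake and a payout close to 1.

**Techniques.** Rule (3) is the Banzhaf value of a game determined by the node shares. The neutrality of this value to pairwise mergers, and the use of that property to determine it, are known [10, 11, 12]. The first step of our necessity proof adapts that argument. Mazorra and Della Penna [9] connect the Banzhaf value with Sybil-proof rebates, and Segal [21] relates gains from collusion to third differences. The distinction between ND and FE parallels the $\gamma$ and $\delta$ models of Hart and Kurz [14]. Appendix C uses standard martingale methods for reinforced processes [20].

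## 9 Conclusion and Direction

When pool members can withdraw individually, proportional rewards are only one case in a convex family of rules that resist splitting and pooling. Under solo play with common reinvestment, every other rule in this family leads to full decentralization without a TTP. For one explicit rule, equality up to a constant factor survives all stable pro-rata arrangements.

Two directions remain. One is to extend the guarantees to heterogeneous operating costs. The other is to determine whether history-dependent rules can beat the $n^{-3/2}$ rate against far-sighted players.

# Appendix

## A Proof of Theorem 4.2

**Lemma A.1.** *Let $D$ be continuous, even and convex on $[-1,1]$. Let $Y$ be a symmetric random variable with $|Y|\le1-t_0$, and put $G(t)=\mathbb ED(Y+t)$ for $|t|\le t_0$. Then $G$ is even, convex, and nondecreasing on $[0,t_0]$. If $G(t_1)=G(t_0)$ for some $0\le t_1<t_0$, then $D$ is affine on $[v-t_0,v+t_0]$ for every $v$ in the support of $Y$.*

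*Proof.* The first claim is immediate. For the second, convexity and monotonicity force $G(0)=G(t_0)$. The continuous nonnegative function $D(v+t_0)+D(v-t_0)-2D(v)$ then has mean zero at $v=Y$, so it vanishes on the support. A convex function that meets a chord at its midpoint coincides with that chord. ∎

For an odd function $\Phi$ on $[-1,1]$, define

$$
B^\Phi(a;\mathbf z)=\tfrac12\,\mathbb E[\Phi(S_{\mathbf z}+a)-\Phi(S_{\mathbf z}-a)]=\mathbb E[\tau\,\Phi(\tau a+S_{\mathbf z})],
$$

where $\tau$ is another independent sign. This is the Banzhaf value of the game in which a set of nodes with total share $u$ is worth $\frac12\Phi(2u-1)$. The sum $\tau+\tau'$ of two independent signs vanishes when they differ, and equals $2\tau$ on the remaining event of probability $1/2$. Hence

$$
B^\Phi(a;b,\mathbf z)+B^\Phi(b;a,\mathbf z)=B^\Phi(a+b;\mathbf z). \tag{5}
$$

Rule (3) equals $B^\Phi$ for $\Phi(s)=\int_0^sD$.

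**(c) implies (a).** Yields are at most $\max D$. They are positive because $D(1)\ge\int_0^1D>0$ and 1 lies in the support of $aV+S_{\mathbf z}$. So GR holds.

Lemma A.1 with $Y=aV+S_{\mathbf z}$ gives

$$
U(a;b+c,\mathbf z)-U(a;b,c,\mathbf z)=\tfrac a2\bigl[G(b+c)-G(|b-c|)\bigr]\ge0. \tag{6}
$$

By (5) and (6), merging two nodes preserves their joint reward and lowers no other reward. Merging $y_1,\dots,y_j$ one at a time proves NS. In particular, $P\le U(1;\emptyset)=\int_0^1D\le1$, so (3) is a rule.

For FE, put $g(y)=U(y;X-y,\mathbf z)$. If $a+b<X$, then (6) and (5) give

$$
g(a)+g(b)\ge U(a;b,X-a-b,\mathbf z)+U(b;a,X-a-b,\mathbf z)=g(a+b). \tag{7}
$$

Applying this repeatedly, $\mathrm{Exit}\ge g(X-y_j)+g(y_j)$, which equals Merged by (5).

**(a) implies (b).** This is FE for $j=2$.

**(b) implies (c).** *Step 1: the rule is a Banzhaf value.* By (b), $U$ satisfies identity (5). Define an odd function by

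$$
\Phi(\pm1)=\pm U(1;\emptyset),\qquad \Phi(a-b)=U(a;b)-U(b;a)\quad(a,b>0,\ a+b=1).
$$

Then $U=B^\Phi$ for one node. For two nodes, both equal $\frac12[\Phi(1)+\Phi(a-b)]$.

For $N\ge3$ nodes, identity (5) expresses each sum $U_k+U_l$ as a reward in a state with $N-1$ nodes. These sums determine the individual rewards, since

$$
2U_1=(U_1+U_2)+(U_1+U_3)-(U_2+U_3).
$$

By induction, $U=B^\Phi$.

*Step 2: $\Phi$ is Lipschitz.* We have $\Phi(1)-\Phi(1-2d)=2U(d;1-d)$, so GR gives continuity at $\pm1$. For $-1<s<s'<1$, put $d=(s'-s)/2$, $a=(1+s)/2$ and $b=(1-s')/2$. Then

$$
4U(d;a,b)=\Phi(1)-\Phi(1-2d)+\Phi(s')-\Phi(s).
$$

Thus $\Phi(s')-\Phi(s)=4U(d;a,b)-2U(d;1-d)$, whose absolute value is at most $4Md$.

*Step 3: $\Phi'$ is convex.* Let

$$
\Delta_h(s)=\Phi(s+3h)-3\Phi(s+h)+3\Phi(s-h)-\Phi(s-3h),
$$

which is even in $s$. For a split into three parts of size $h$, expanding over their signs gives

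$$
\mathrm{Merged}-\mathrm{Separate}=\tfrac18\,\mathbb E\Delta_h(S_{\mathbf z}). \tag{8}
$$

Fix $0<s<1-3h$. Let $\mathbf z$ consist of one node of share $s$ and $L$ equal nodes sharing the remainder. As $L\to\infty$, $S_{\mathbf z}$ converges in law to $\pm s$. NS and continuity therefore give $\Delta_h(s)\ge0$, and this extends to all $|s|\le1-3h$.

As $h\to0$, $(2h)^{-3}\Delta_h$ converges to $\Phi'''$ as a distribution on $(-1,1)$. Hence $\Phi'''\ge0$, and $D=\Phi'$ is a convex function. It is even and bounded. Being monotone on $[0,1)$, it extends continuously to $[-1,1]$.

*Step 4: normalization.* If the other nodes are $L$ equal ones, then $U(a;\mathbf z)\to\Phi(a)$ as $L\to\infty$. So $\Phi(a)\ge0$ for $a>0$, and therefore $D\ge D(0)\ge0$. Finally, $\int_0^1D=U(1;\emptyset)\in(0,1]$. ∎

## B Proofs of Theorem 4.3 and Corollary 4.4

**(i)** Every yield is at least $D(0)$. With $L$ equal nodes, the common yield tends to $D(0)$ as $L\to\infty$. By NS, a single node maximizes the payout.

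Now let a node have stake $w$, and let the others have total stake $w'$ and random signed sum of stakes $Y$. Its reward is

$$
\tfrac12\,\mathbb E\Bigl[\Phi\Bigl(\frac{Y+w}{w'+w}\Bigr)-\Phi\Bigl(\frac{Y-w}{w'+w}\Bigr)\Bigr].
$$

Since $|Y|\le w'$, the first argument is nondecreasing in $w$ and the second is nonincreasing. The claim follows because $\Phi$ is nondecreasing.

**(ii)** Suppose that $\mathrm{Exit}=\mathrm{Merged}$. We show that $\mathrm{Merged}=\mathrm{Separate}$. For $j=2$ this is (5).

For $j\ge3$, equality must hold in (7) for $a=y_1$ and $b=y_2$. So it holds in (6) with $c=X-y_1-y_2$. Apply Lemma A.1 with $Y=y_1V+S_{\mathbf z}$ and $t_0=X-y_1$. It shows that $D$ is affine on $[s-X,s+X]$ for every value $s$ of $S_{\mathbf z}$.

By (3), each node formed from the pool's stake has yield $\mathbb ED(S_{\mathbf z}+Y')$, where $Y'$ is independent of $S_{\mathbf z}$, symmetric, and bounded by $X$. This equals $\mathbb ED(S_{\mathbf z})$ however the stake is divided.

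**(iii)** Let $\mathbf z$ list the other nodes and put $G(t)=\mathbb ED(S_{\mathbf z}+t)$. Let $G_1$ and $G_2$ be the averages of $G$ over $[0,a-b]$ and $[a-b,a+b]$. The smaller node has yield $G_2$. The larger has yield

$$
\frac1{2a}\int_{b-a}^{b+a}G=\Bigl(1-\frac ba\Bigr)G_1+\frac ba\,G_2\le G_2 .
$$

Equality forces $G(0)=G(a+b)$. By Lemma A.1, $D$ is then affine on $[s-a-b,s+a+b]$ for every value $s$ of $S_{\mathbf z}$.

Flipping signs one at a time moves $S_{\mathbf z}$ from $-(1-a-b)$ to $1-a-b$ in steps of size $2z_k$. If every $z_k<a+b$, consecutive intervals overlap in more than a point, and together they cover $[-1,1]$. Then $D$ is affine and even, hence constant. ∎

**Corollary 4.4.** If $D$ is not constant, then $D(0)<\int_0^1D\le1$, and part (i) gives the first claim. If no three nodes gain by merging, then (8) always vanishes. The limit in Step 3 gives $\Phi'''=0$, so $D$ is affine and even, hence constant. ∎

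## C Proof of Theorem 5.1

Let $\mathbb E_t$ denote expectation given everything determined before the lottery at time $t$.

**Lemma C.1.** *Let $w^t$ be adapted, with deterministic $w^0>0$ and increments in $[0,r]$. Put $u_t=(w^{t+1}-w^t)/w^t$. Then $u_t\to0$, and $\log w^t-\sum_{s<t}\mathbb E_su_s$ converges almost surely.*

*Proof.* We have

$$
\sum_tu_t^2\le r\Bigl(1+\frac r{w^0}\Bigr)\sum_t\Bigl(\frac1{w^t}-\frac1{w^{t+1}}\Bigr)\le\frac r{w^0}\Bigl(1+\frac r{w^0}\Bigr).
$$

So $u_t\to0$. The martingale $\sum_{s<t}(u_s-\mathbb E_su_s)$ is bounded in $L^2$ and therefore converges. Also, $0\le u_t-\log(1+u_t)\le u_t^2/2$ is summable. ∎

For player $p$'s stake, $\mathbb E_tu_t=\lambda_t\rho_p^t$. For the total stake, $\mathbb E_tu_t=\lambda_tP^t$. Since $A^t\le A^0+rt$, we have $\sum_t\lambda_t=\infty$.

**Lemma C.2.** *Let $K\ge1$, and suppose that the following hold at all times.*

1. *If $x_p>Kx_q$, then $\rho_p\le\rho_q$.*
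2. *For all $K'>K$ and $c>0$ there is a constant $\kappa>0$ such that $\rho_p\le\rho_q-\kappa$ whenever $\min_ix_i\ge c$, $\ x_p\ge K'x_q$ and $x_p\ge\max_ix_i-c/2$.*

*Then $\limsup_t(\max_px_p^t/\min_px_p^t)\le K$ almost surely.*

*Proof.* By Lemma C.1, on almost every sample path there are sequences $\zeta_p^t$ such that

$$
\zeta_p^{t+1}=\zeta_p^t+\lambda_t\rho_p^t,\qquad \log w_p^t=\zeta_p^t+o(1)=\zeta_p^{t+1}+o(1).
$$

Put $Z_t=\max_{p,q}(\zeta_p^t-\zeta_q^t)$ and fix $\varepsilon>0$. If $(p,q)$ attains $Z_{t+1}$, then

$$
Z_{t+1}\le Z_t+\lambda_t(\rho_p^t-\rho_q^t),\qquad \log\frac{x_p^t}{x_q^t}=Z_{t+1}+o(1),\qquad x_p^t\ge\max_ix_i^t-o(1).
$$

By hypothesis 1, $Z_{t+1}\le\max\{Z_t,\ \log K+\varepsilon\}$ for large $t$. So $Z_t$ is bounded, and all shares on this path stay above some $c>0$.

Hypothesis 2 with $K'=Ke^{\varepsilon/2}$ now gives

$$
Z_{t+1}\le\max\{Z_t-\kappa\lambda_t,\ \log K+\varepsilon\}
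$$

for large $t$. Since $\sum\lambda_t=\infty$, we have $Z_t\le\log K+\varepsilon$ from some time onward. ∎

*Proof of Theorem 5.1.* Apply Lemma C.2 with $K=1$. Hypothesis 1 is Theorem 4.3(iii).

The states in hypothesis 2 form a compact set on which $x_p>x_q$ and $x_p+x_q>\max_ix_i$. On this set, $\rho_q-\rho_p$ is continuous by (3) and positive by Theorem 4.3(iii). It therefore has a positive minimum.

Under a proportional rule, each $x_p^t$ is a bounded martingale. This follows from (4) for lottery payments, and the shares are constant for deterministic payments. Hence $x_p^0=\mathbb E\lim_tx_p^t\ge\frac1n\Pr[x_p^t\to1/n]$. ∎

## D Proofs of Theorems 5.2 and 5.3

**Theorem 5.2.** Fix a player with share $x$, contributions $y_k$ and weight $\theta'$. Define $\sigma\in(0,1]$ by $x\sigma^2=\sum_ky_kz_k^2$. By (1), her yield is $1-\eta+\eta(3H-2\sigma^2)$. Her utility is a constant plus $\eta J$, where

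$$
J=x\bigl[3(1-\theta')H+2\theta'T\bigr]-2\sum_ky_kz_k^2 .
$$

*Existence.* If no nodes are shared, the part of $J$ that she controls is

$$
3(1-\theta')x\sum_k y_k^2-2(1-\theta'x)\sum_k y_k^3 ,
$$

which does not depend on the other players. Merging two parts with sum at most $(1-\theta')x$ does not decrease it. It therefore suffices to maximize over splits into a bounded number of parts, and compactness gives a maximizer. The arrangement in which everyone uses a maximizer is stable.

*(i)* Move a small amount from a node $k$ with $y_k>0$ into a new node. The derivative of $J$ with respect to that amount is

$$
-6x(1-\theta')z_k-6x\theta'z_k^2+2z_k^2+4y_kz_k\ \ge\ 2z_k(z_k-3x).
$$

Stability gives $z_k\le3x$. If there are $N$ nodes, it follows that $n=\sum_k\sum_py_{pk}/x_p\le3N$.

*(ii)* Move all her stake into $j=\lceil1/(1-\theta')\rceil$ equal new nodes. By Cauchy–Schwarz, $\sum_k y_kz_k\le x\sigma$, so the change in $H$ is at least $x^2/j-2x\sigma$. The change in $T$ is at least $-3x\sigma^2\ge-3x\sigma$. Stability therefore gives

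$$
0\ \ge\ \frac{\Delta J}{x}\ \ge\ 2\sigma^2-6x\sigma+x^2\Bigl(\frac{3(1-\theta')}j-\frac2{j^2}\Bigr).
$$

With $v=j(1-\theta')\in[1,2]$, the last bracket equals $(1-\theta')^2(3v-2)/v^2$, which is at least $(1-\theta)^2$. Put $K=18/(1-\theta)^2$. Then every player satisfies

$$
3x_p/K\le\sigma_p\le3x_p .
$$

Consequently,

$$
\rho_q-\rho_p=2\eta(\sigma_p^2-\sigma_q^2)\ge18\eta\bigl((x_p/K)^2-x_q^2\bigr).
$$

Both hypotheses of Lemma C.2 follow. ∎

**Theorem 5.3.** If player $p$ moves all her stake into one new node, her yield is $1-\eta+\eta\bigl(x_p^2+3\sum_k(z_k-y_{pk})^2\bigr)$. The assumption and (1) give

$$
\rho_p-P\ \ge\ \eta\Bigl(2T+x_p^2-6\sum_ky_{pk}z_k\Bigr). \tag{9}
$$

Let $Q=\sum_px_p^3$. Multiply (9) by $x_p$ and sum over $p$. The left side becomes 0, and Cauchy–Schwarz gives $\sum_{p,k}y_{pk}x_pz_k\le\sqrt{QT}$. Hence $Q+2T\le6\sqrt{QT}$, so

$$
Q\le(3+\sqrt7)^2\,T\le32\,T.
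$$

Next, average (9) with equal weights. Since $\sum_{p,k}y_{pk}z_k=H\le\sqrt T$,

$$
\frac1n\sum_p\rho_p-P\ \ge\ \eta\Bigl(2T-\frac{6\sqrt T}n\Bigr)\ \ge\ \eta\Bigl(T-\frac9{n^2}\Bigr).
$$

Apply Lemma C.1 to each $w_p$ and to $A$. Almost surely,

$$
0\ \ge\ \frac1n\sum_p\log x_p^t\ \ge\ \eta\sum_{s<t}\lambda_s\Bigl(T^s-\frac9{n^2}\Bigr)-O(1).
$$

Divide by $\sum_{s<t}\lambda_s\to\infty$ and use $Q\le32T$. ∎

## E Proof of Theorem 5.4

Under the proposed profile, (1) gives

$$
\rho_q=1-\eta+\tfrac\eta2\Bigl(3\sum_ix_i^2-x_q^2\Bigr).
$$

Convergence follows from Lemma C.2 with $K=1$. Payoffs are bounded and discounted, so it remains to exclude one-shot deviations by a player $p$ at states with $\lambda=r/A\le\lambda^*$. Below, $C$ denotes absolute constants, and the constants in $O(\cdot)$ depend only on $\beta$.

*The continuation value.* Use coordinates $\xi_q=\log w_q$, so that $\partial_lx_i=x_i(\mathbf 1_{i=l}-x_l)$. One block applies the map $F(\xi)_q=\xi_q+\log(1+\lambda\rho_q)$, which preserves the region $\lambda\le\lambda^*$.

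We have $\sum_l|\partial_l\rho_q|\le C$ and $\partial_l\lambda=-\lambda x_l$. So the Jacobian of $F$ is within $C\lambda^*$ of the identity in the operator norm on $\ell^\infty$. The Jacobian of the iterate $F^t$ is then within $e^{C\lambda^*t}-1$ of the identity.

Let $g=x_p\rho_p$ and $m=x_p(1-x_p)$. We use three facts.

- One block changes $m$ by a factor of at most $e^{C\lambda^*}$.
- For $l\ne p$ we have $|\partial_lg|\le Cx_px_l$, and scale invariance gives $\sum_l\partial_lg=0$. Hence $\|\nabla g\|_1\le Cm$.
- We have $\partial_pg\ge(1-\eta)m$. The proportional part contributes exactly this amount. The remaining part is nondecreasing in $w_p$, by (5) and Theorem 4.3(i).

Let $W(\xi)=\sum_t\beta^tg(F^t\xi)$. For small $\lambda^*$ we may differentiate termwise. Replacing each Jacobian by the identity changes $\nabla W$ in $\ell^1$ norm by at most

$$
Cm\sum_t\beta^te^{C\lambda^*t}(e^{C\lambda^*t}-1)=O(\lambda^*)m.
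$$

Therefore

$$
\|\nabla W\|_1=O(m),\qquad \partial_pW\ge(1-\eta-O(\lambda^*))m,\qquad \sum_{q\ne p}\partial_qW\le-(1-\eta-O(\lambda^*))m. \tag{10}
$$

*A deviation.* Write $x=x_p$. Suppose that $p$ uses a split $\mathbf y$ for one block, and put $h=\sum_ky_k^2$. By (2), her current reward falls by

$$
\ell=\eta\Bigl(x^3-3xh+2\sum_ky_k^3\Bigr)\ge0.
$$

Every other player's yield changes by $d=3\eta(h-x^2/2)$.

We pass from the prescribed next state to the actual one in two moves. First lower $w_p$ by $r\ell$. By (10), this does not increase $W$ when $\lambda^*$ is small.

Then replace each other yield $\rho_q$ by $\rho_q+ud$, with $u$ running from 0 to 1. Along this path, $\mathrm d\xi_q/\mathrm du=\lambda d\,(1+O(\lambda^*))$ for $q\ne p$, and $m=O(x)$. For small $\lambda^*$, (10) gives $\mathrm dW/\mathrm du=-\lambda d\,B(u)$ with $0\le B(u)\le O(x)$.

If $d\ge0$, the deviation brings no future gain. If $d<0$, the future gain is at most $O(\lambda^*)\,x|d|$. In that case $h<x^2/2$. Since $\sum_ky_k^3\ge h^2/x$ by Cauchy–Schwarz,

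$$
\ell\ \ge\ \eta\,\frac{(x^2-h)(x^2-2h)}{x}\ \ge\ \frac{x|d|}3 .
$$

For small $\lambda^*$, the current loss exceeds the future gain. ∎

## F Proof of Theorem 6.1

Let $\mathbf z$ list the nodes other than $p$ and $q$, and put $d=x_p-x_q$. From $U=B^\Phi$,

$$
U_p-U_q=\tfrac12\,\mathbb E[\Phi(S_{\mathbf z}+d)-\Phi(S_{\mathbf z}-d)]=d\,\mathbb ED(S_{\mathbf z}+dV).
$$

Put $h=2/n$ and $S=\frac1n\sum_{k=1}^{n-2}\tau_k$. Since $(\tau+V)/n$ has the law of $hV$, the payout at equal shares is $\mathbb ED(S+hV)$. Therefore

$$
\gamma_n=\mathbb ED(S+hV)-\mathbb ED(S).
$$

For $D=1-\eta+3\eta s^2$, this equals $\eta h^2=4\eta/n^2$.

Every $D$ in Theorem 4.2 can be written as

$$
D(s)=D(0)+\int_{[0,1)}(|s|-c)_+\,\mu(\mathrm dc)
$$

for a nonnegative measure $\mu$. By Theorem 4.3(i), the payout constraint is $D(0)\ge1-\eta$. Together with $\int_0^1D\le1$, it gives $\int\frac12(1-c)^2\,\mu(\mathrm dc)\le\eta$.

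Direct integration shows that $\mathbb E(v+hV)_+-v_+=\frac h4(1-|v|/h)_+^2$. Using the symmetry of $S$,

$$
\gamma_n=\frac h2\int k(c)\,\mu(\mathrm dc),\qquad k(c)=\mathbb E\Bigl(1-\frac{|S-c|}h\Bigr)_+^2 .
$$

Point masses are admissible, so

$$
\sup\gamma_n=\eta h\sup_{0\le c<1}\frac{k(c)}{(1-c)^2}.
$$

The variable $S$ lies on a lattice of spacing $h$. By Stirling's formula, its largest atom has mass $\pi_n\sim\sqrt{2/(\pi n)}$. The weights $(1-|s-c|/h)_+^2$ sum to at most 1 over lattice points $s$, so $k(c)\le\pi_n$. Equality holds at $c=0$ for even $n$ and at $c=1/n$ for odd $n$. Thus the supremum over $c\le n^{-1/4}$ is $(1+o(1))\pi_n$.

For $c>n^{-1/4}$, note that $S\le1-h$ implies $h-|S-c|\le1-c$. For large $n$, Hoeffding's inequality gives

$$
\frac{k(c)}{(1-c)^2}\le h^{-2}\Pr[S>c-h]\le\frac{n^2}4\,e^{-n(n^{-1/4}-h)^2/2}=o(\pi_n).
$$

Hence $\sup\gamma_n\sim\eta h\pi_n\sim\sqrt{8/\pi}\,\eta\,n^{-3/2}$.

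Finally, $D=1-\eta+2\eta|s|$ has $\gamma_n=\eta h\,k(0)$. Here $k(0)=\pi_n$ for even $n$ and $k(0)=\pi_n/2$ for odd $n$. ∎
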